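\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\lowP}{\underline{P}}

\begin{document}

\title{\bf Best Subset Selection in Time Exponential Only in Its Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Best subset selection with $\ell_0$, $\ell_1$ and $\ell_2$ penalties has a simple concave dual, but its duality gap is positive in general and the problem is NP-hard. We show that its non-convexity is controlled by how much it over-fits. Let $K$ be the degrees of freedom of the estimator under Gaussian noise, with the noise variance allowed to grow by $O(\lambda_0/\lambda_2)$. For every design and every signal, strong duality holds to any prescribed accuracy once $\tilde O(1+K)$ random linear measurements of the fit are fixed. A primal-dual algorithm then finds and certifies an $\eps$-optimal solution, with probability $0.99$, in time $\exp(\tilde O(1+K))$. The accuracy enters the exponent only through logarithms. At the usual selection threshold and with $k$ selected features, this is $\exp(\tilde O(1+k/\lambda_2))$. Under the randomized exponential time hypothesis the exponent is optimal up to logarithmic factors, and the saving is impossible without noise. The duality theorem extends to arbitrary penalties on bounded domains.
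\end{abstract}

\section{Introduction}

Best subset selection searches for the small set of features that best explains a response. Given a design $X\in\R^{n\times p}$ and a response $y\in\R^n$, we study the problem
\begin{align}\label{eq:primal}
&P^*=\min_{\beta\in\R^p}P(\beta),\qquad P(\beta)=\frac12\|y-X\beta\|^2+\sum_{j=1}^p\rho(\beta_j),\\
\notag\text{where}\quad&\rho(t)=\lambda_0\mathbf 1\{t\ne0\}+\lambda_1|t|+\lambda_2t^2 .
\end{align}
Here $\lambda_0,\lambda_2>0$ and $\lambda_1\ge0$. The two convex terms are included because the plain $\ell_0$ estimator over-fits when the signal-to-noise ratio (SNR) is low \citep{HTT,MRD}.

\citet{RFL} derived the dual of \eqref{eq:primal} and combined dual ascent with screening and an incremental active set. Their aim was to solve \eqref{eq:primal} globally through the dual, with no restricted isometry condition. Their analysis requires a saddle point, and they state that one always exists for the square loss. This is not so. For $n=p=1$, $X=1$, $y=2$ and $(\lambda_0,\lambda_1,\lambda_2)=(1,0,\frac12)$, the primal value is $2$ and the dual value is $2\sqrt2-1$. It remains to determine how much search must be added to the dual method on an arbitrary design.

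Sparse regression is NP-hard \citep{Nat}, and exhaustive search is conjecturally close to optimal in the worst case \citep{GV}. Exact solvers are nevertheless often fast \citep{BVP,HMS}. Their theoretical support comes from assumptions on the data, such as random or well-conditioned designs with strong signals \citep{PWE,Zhu}, or structured Gram matrices \citep{BFGK,FG}. For arbitrary designs, the gap can be bounded through the rank of $X$ \citep{AAE}. To our knowledge, closing it on an arbitrary design has so far cost time exponential in the rank or in the number of selected features.

We assume only that the response is noisy:
\begin{equation}\label{eq:model}
y=\theta+\sigma g,\qquad g\sim N(0,I_n),
\end{equation}
with arbitrary $X$ and $\theta$. The degrees of freedom of an estimator equal its expected test error minus its expected training error, divided by $2\sigma^2$ \citep{Efron}. We show that this statistical quantity bounds the exponent of the search. There are three contributions.

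First, we prove that the duality gap closes after branching on random linear measurements of $X\beta$, whose number is the degrees of freedom up to a logarithm. Second, we turn this into a certifying algorithm. When the degrees of freedom are far below both the model size and the rank, it improves on both known exponents. For example, with samples of unit norm, bounded SNR and a fixed ridge weight on the averaged loss, it takes time $\exp(\tilde O(\sqrt n))$ at every sparsity level. Third, we prove a lower bound in the same noisy model, which matches the exponent up to logarithmic factors.

Section~\ref{sec:duality} develops the duality theory, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} states the upper and lower bounds. Section~\ref{sec:disc} discusses limitations and related work, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\medskip
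\noindent\textbf{Notation.} The $j$th column of $X$ is $x_j$. After rescaling $X$, $\lambda_1$ and $\lambda_2$, we assume $\|x_j\|\le1$. We write $\hat\beta$ for a measurable choice of minimizer of $P$, and $e(\beta)=P(\beta)-P^*$ for the excess objective. We set $b=\sqrt{\lambda_0/\lambda_2}$. The letter $g$ always denotes a standard Gaussian vector. The symbol $\tilde O$ hides polylogarithmic factors in the dimensions, the magnitudes of the data and parameters, and $1/\eps$.

\section{Duality Theory under Noise}\label{sec:duality}

The Lagrangian and the dual objective of \citet{RFL} can be written as
\begin{align}\label{eq:L}
L(\beta,\alpha)&=\alpha^\top(X\beta-y)-\frac12\|\alpha\|^2+\sum_j\rho(\beta_j)
=P(\beta)-\frac12\|X\beta-y-\alpha\|^2,\\
\notag D(\alpha)&=\min_\beta L(\beta,\alpha).
\end{align}
The minimization separates over coordinates. As $\alpha$ varies, each coordinate of the minimizer jumps between $0$ and $\pm b$. The optimal duality gap is $\Gamma(y)=P^*-\max_\alpha D(\alpha)$.

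\begin{definition}[Degrees of freedom]
For a noise variance $v>0$, let $y_v=\theta+\sqrt v\,g$. Define
\begin{equation}\label{eq:K}
\df(v)=\frac1{\sqrt v}\,\E\big[g^\top X\hat\beta(y_v)\big],\qquad
K=\sup_{s\ge0}\ \exp(-2s/b^2)\,\df(\sigma^2+s).
\end{equation}
\end{definition}

The quantity $\df(\sigma^2)$ is the usual covariance degrees of freedom. The number $K$ also takes into account noise variances that are larger by $O(b^2)$. Under strong shrinkage we have $b\ll\sigma$, so this is a small relative change.

\subsection{Strong Duality}

We first bound the gap of the original dual.

\begin{theorem}\label{thm:gap}
For every $X$ and $\theta$, $\ \E\,\Gamma(y)\le b^2K/4$.
\end{theorem}

To close the gap, we divide the primal space into cells and give each cell its own dual variable. Fix an accuracy $0<\eps\le b^2$ and a dual point $\alpha^0$ with
\begin{equation}\label{eq:alpha0}
D(\alpha^0)\ge\max_\alpha D(\alpha)-b^2 .
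\end{equation}
Let $G\in\R^{d\times n}$ have independent $N(0,1)$ entries and be independent of $y$.

\begin{definition}[Cell]\label{def:cell}
A nonempty set $\cC\subseteq\R^p$ is a cell if all $\beta,\beta'\in\cC$ satisfy
\[
\|GX(\beta-\beta')\|\le\sqrt\eps/2\qquad\text{and}\qquad|L(\beta,\alpha^0)-L(\beta',\alpha^0)|\le b^2 .
\]
Its dual objective is $D_\cC(\alpha)=\inf_{\beta\in\cC}L(\beta,\alpha)$. The cell is active if $D_\cC(\alpha^0)<P^*+b^2$.
\end{definition}

Thus a cell nearly fixes $d$ measurements of the fit and one value of the Lagrangian. A cell that is not active is screened out by $\alpha^0$. For $0<\delta<1$, put
\begin{equation}\label{eq:d}
\ell=\Big\lceil\log_2\frac{20(1+K)b^2}{\delta\eps}\Big\rceil,\qquad
d^*=\Big\lceil\frac{10^5(1+K)\ell}{\delta}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ and $\theta$ be arbitrary and let $d\ge d^*$. With probability at least $1-3\delta/4$ over $y$ and $G$, the following hold for every $\alpha^0$ satisfying \eqref{eq:alpha0}.
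\begin{enumerate}
\item Any two points $\beta,\beta'$ of an active cell satisfy
\begin{equation}\label{eq:key}
\|X\beta-X\beta'\|^2\le\tfrac14\max\{e(\beta),e(\beta'),\eps\}.
\end{equation}
\item (Strong duality) Every cell satisfies $\sup_\alpha D_\cC(\alpha)\ge P^*-\eps/8$. Hence, for any cover of $\R^p$ by cells,
\[
P^*-\eps/8\ \le\ \inf_\cC\,\sup_\alpha D_\cC(\alpha)\ \le\ P^* .
\]
\item Every $\beta$ with $e(\beta)\le\eps$ satisfies $\|X\beta-X\hat\beta\|^2\le d^*\eps$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. If the nearly optimal fits were spread over many directions, the estimator could use them to fit a little extra noise, and its degrees of freedom would be large. So the fits with excess at most $t$ have Gaussian width about $\sqrt{Kt}$ at most, on every scale $t$. About $K$ random measurements resolve such a set to precision $\sqrt t$, which gives \eqref{eq:key}. By \eqref{eq:L}, the dual loses only half a squared distance between fits, and \eqref{eq:key} shows that the excess pays for this loss.

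The form of $\rho$ is needed only at large scales. On a bounded domain it plays no role.

\begin{theorem}\label{thm:general}
Replace $\sum_j\rho(\beta_j)$ by any nonnegative lower semicontinuous function on a nonempty compact set $\Omega$, and minimize over $\Omega$. Suppose that $\|X\beta\|\le R$ on $\Omega$ and $0<\eps\le R^2$. Define $d^*$ by \eqref{eq:d}, with $R$ in place of $b$ and $\sup_{v\ge\sigma^2}\df(v)$ in place of $K$. If $d\ge d^*$, then with probability at least $1-3\delta/4$, every nonempty $\cC\subseteq\Omega$ whose image under $GX$ has diameter at most $\sqrt\eps/2$ satisfies \eqref{eq:key} and $\sup_\alpha D_\cC(\alpha)\ge P^*-\eps/8$.
\end{theorem}

\subsection{Properties of the Degrees of Freedom}

We now bound $K$ for problem \eqref{eq:primal}. A feature of unit norm improves the objective once its correlation with the residual exceeds $\lambda_1+\mu$, where $\mu=\sqrt{2\lambda_0(1+2\lambda_2)}$. We measure the model size by
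\[
k=1+\sup\big\{\E\|\hat\beta(y_v)\|_0:\ \sigma^2\le v\le\sigma^2+b^2\log p\big\},
\]
and we write $\mathrm{SNR}=\|\theta\|^2/(n\sigma^2)$.

\begin{theorem}\label{thm:df}
For every $X$ and $\theta$, the number $K$ is at most each of
\[
\text{(a)}\ \ \frac{k}{2\lambda_2}\Big(1+\frac{3\mu}\sigma\sqrt{\log2p}\Big),\qquad
\text{(b)}\ \ \|X\|_F\sqrt{\frac{n(1+\mathrm{SNR})}{2\lambda_2}},\qquad
\text{(c)}\ \ \mathrm{rank}(X)\Big(1+\frac b{2\sigma}\Big).
\]
\end{theorem}

At the usual threshold $\mu=O(\sigma\sqrt{\log p})$, bound (a) is $O(k\log p/\lambda_2)$. It does not depend on the correlations between features or on the size of the coefficients. Bound (b) is unchanged by the rescaling of $X$. If the rows of $X$ have norm at most one and $\lambda_2=\lambda n$, it gives $K\le\sqrt{n(1+\mathrm{SNR})/(2\lambda)}$ for all $\lambda_0$, $\lambda_1$ and $p$.

\section{Algorithm}\label{sec:alg}

We count arithmetic operations on real numbers, including floors and Gaussian draws. Each coefficient is restricted to the grid
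\[
\mathcal T=\eta\mathbb Z\cap[-B,B],\qquad B=\frac{\|y\|}{\sqrt{2\lambda_2}},\qquad\eta=\frac1{2p}\sqrt{\frac\eps{1+\lambda_2}} .
\]
Let $g_1,\dots,g_d$ be the rows of $G$. For $t\in\mathcal T$, define $H_j(t)\in\mathbb Z^{d+1}$ by
\[
H_j(t)_0=\Big\lfloor\frac p{b^2}\big(t\,x_j^\top\alpha^0+\rho(t)\big)\Big\rfloor,\qquad
H_j(t)_i=\Big\lfloor2p\sqrt{d/\eps}\ t\,x_j^\top g_i\Big\rfloor\quad(1\le i\le d).
\]
Each floor changes its argument by an amount in $(-1,0]$. Therefore the nonempty level sets of $H(\beta)=\sum_jH_j(\beta_j)$ in $\mathcal T^p$ are cells.

\subsection{Primal-dual Updating in a Cell}

Both $L(\cdot,\alpha)$ and $H$ are separable. So $L(\cdot,\alpha)$ can be minimized exactly over a level set of $H$ by the recursion
\begin{equation}\label{eq:dp}
f_j(z)=\min_{t\in\mathcal T}\big\{f_{j-1}(z-H_j(t))+t\,x_j^\top\alpha+\rho(t)\big\},\qquad z\in\mathbb Z^{d+1},
\end{equation}
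where $f_0(0)=0$ and $f_0=\infty$ elsewhere. This recursion replaces the thresholding link of \citet{RFL}. If $\beta$ is the minimizer, then $X\beta-y-\alpha$ is a super-gradient of $D_\cC$ at $\alpha$. Algorithm~\ref{alg:inner} is dual ascent with step size one.

\begin{algorithm}[h]
\caption{Inner solver for a cell $\cC$}\label{alg:inner}
$\beta^1\leftarrow\argmin_{\beta\in\cC}L(\beta,\alpha^0)$ and $T\leftarrow1+\lceil\log_2(1+P(\beta^1)/\eps)\rceil$\;
\For{$t=1,\dots,T$}{
$\alpha^t\leftarrow X\beta^t-y$\;
$\beta^{t+1}\leftarrow\argmin_{\beta\in\cC}L(\beta,\alpha^t)$, computed by \eqref{eq:dp}\;
}
Return the iterate $\beta_\cC$ with the smallest $P$, and $\lowP_\cC=\max_{0\le t\le T}L(\beta^{t+1},\alpha^t)$\;
\end{algorithm}

\subsection{Incremental Strategy}

The outer loop adds one measurement at a time and stops when the observed gap is small. It needs no knowledge of $\theta$, $\sigma$ or $K$.

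\begin{algorithm}[h]
\caption{Primal-dual algorithm with random branching}\label{alg:outer}
Find $\alpha^0$ satisfying \eqref{eq:alpha0} by projected super-gradient ascent on $\{\|\alpha\|\le\|y\|\}$\;
\For{$d=1,2,\dots$}{
Draw $g_d$, and run Algorithm~\ref{alg:inner} on every nonempty level set $\cC$ of $H$\;
$\beta\leftarrow$ the best of the points $\beta_\cC$, and $\lowP\leftarrow\min_\cC\lowP_\cC-\eps/4$\;
\lIf{$P(\beta)-\lowP\le\eps$}{return $(\beta,\lowP)$}
}
\end{algorithm}

\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Inner Solver}

\begin{theorem}\label{thm:inner}
Algorithm~\ref{alg:inner} always satisfies $D_\cC(\alpha^0)\le\lowP_\cC\le\min_\cC P$. If \eqref{eq:key} holds on $\cC$, then
\[
\lowP_\cC\ge P^*+\tfrac34e(\beta_\cC)-\eps/8 .
\]
\end{theorem}

\subsection{Outer Loop}

Let $M=np\,(\lambda_2+1/\lambda_2)\,(\|y\|^2+\lambda_1^2+b^2)/\eps$.

\begin{theorem}\label{thm:outer}
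Any output of Algorithm~\ref{alg:outer} satisfies $\lowP\le P^*\le P(\beta)\le\lowP+\eps$. For every $X$ and $\theta$, with probability at least $1-\delta$, the algorithm stops with $d\le d^*$ after at most
\[
(Md^*)^{O(d^*)}=\exp\big(\tilde O((1+K)/\delta)\big)
\]
operations.
\end{theorem}

For fixed $\delta$, Theorem~\ref{thm:df} now gives the running times $\exp(\tilde O(1+k/\lambda_2))$ and $\exp(\tilde O(\sqrt n))$ announced above.

\begin{remark}[The exact best subset]\label{rmk:exact}
Suppose that the columns in $\mathrm{supp}(\beta)\cup\mathrm{supp}(\hat\beta)$ are independent, with smallest singular value at least $\phi$. Theorem~\ref{thm:main}-3 gives $\|\beta-\hat\beta\|\le\sqrt{d^*\eps}/\phi$. Deleting a feature cannot improve $\hat\beta$, so its nonzero entries have magnitude at least $b_-=\sqrt{2\lambda_0/(1+2\lambda_2)}$. If $d^*\eps<\phi^2b_-^2/4$, then thresholding $\beta$ at $b_-/2$ gives exactly $\mathrm{supp}(\hat\beta)$. The conditioning enters the exponent only through $\log(1/\phi)$, and no minimum signal strength is assumed.
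\end{remark}

A bound on $\|\beta\|_1$, as used by \citet{LW}, can replace the ridge term. The next result covers the $\ell_0$, $\ell_q$, SCAD and MCP penalties.

\begin{theorem}\label{thm:l1}
Let $\rho\ge0$ be any even, lower semicontinuous penalty that is nondecreasing on $[0,\infty)$ and can be evaluated in one operation. Add the constraint $\|\beta\|_1\le R$ to \eqref{eq:primal}. For every $X$ and $\theta$, a certified $\eps$-optimal solution can be found, with probability at least $1-\delta$, in $\exp(\tilde O((1+R/\sigma)/\delta))$ operations.
\end{theorem}

\subsection{A Matching Lower Bound}

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT on $m$ variables in time $2^{o(m)}$.

\begin{theorem}\label{thm:lower}
Assume this hypothesis. Fix $A\ge1$ and an efficiently computable integer $\lambda_2=\lambda_2(N)\in[\log^2N,N^A]$. There are constants $c,C>0$ and a family of instances of size and magnitude $N^{O(1)}$, with $\sigma=1$, $\lambda_1=0$, $\mu=O(\sqrt{\log p})$ and
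\[
K=O(N\log N),\qquad k/\lambda_2=O(N\log^2N),
\]
on which no algorithm with running time $2^{N/\log^CN}$ estimates $P^*$ within $cb^2N/\log^2N$ with probability $0.9$. Without noise, the same conclusion holds for the same $\lambda_2$ on instances with $p=O(N)$.
\end{theorem}

Thus the exponents $K$ and $k/\lambda_2$ are optimal up to logarithmic factors. The gap bound of Theorem~\ref{thm:gap} is optimal in the same sense: improving it by a large polylogarithmic factor already costs about as much as closing the gap. Without noise, even a large ridge weight leaves the exponent nearly linear in the number of features.

\section{Discussion}\label{sec:disc}

\subsection{Additional Remarks}

\begin{itemize}
\item[] \textbf{Range of the improvement.} The gain appears when $K$ is well below both $k$ and $\mathrm{rank}(X)$, as it is under strong shrinkage on designs of large rank. With a constant ridge weight and nearly orthogonal columns, $K$ is at least of order $k$, and our bound does not beat exhaustive search.

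\item[] \textbf{Search degrees of freedom.} Our exponent also counts the degrees of freedom of the convex fit on the selected support. We do not know whether it can be reduced to the part caused by the search, in the sense of \citet{Tib}.

\item[] \textbf{Other limitations.} We treat the square loss and Gaussian noise. The failure probability enters the exponent as $1/\delta$. The constants are large, and we make no claim of practical speed.
\end{itemize}

\subsection{Comparisons}

The dual in \eqref{eq:L} is that of \citet{RFL}, and it corresponds to the Boolean relaxation of \citet{PWE}. Screening through the duality gap is used by \citet{AG} and \citet{RFL}. The rounding step in Theorem~\ref{thm:gap} is the Shapley--Folkman argument of \citet{AE}, which \citet{AAE} applied to sparse programs. Our bound replaces the rank by the degrees of freedom of the non-convex estimator.

Recent exact methods use a banded or tree-like Gram matrix, together with a margin or randomness \citep{BFGK,FG}. \citet{CL} bound the gap of a semidefinite relaxation and apply the bound to Gaussian designs, and \citet{YL} give approximation algorithms. Theorem~\ref{thm:outer} has no condition on the design and reaches any accuracy.

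\citet{PW} sketch convex least squares problems to a dimension given by a Gaussian width, in order to speed up the linear algebra. We use the same theorem of \citet{Gordon} to remove a duality gap. Controlling near-optimizers by an independent perturbation is familiar for Gaussian fields \citep{DEZ}, and perturbation formulas for degrees of freedom go back at least to \citet{Ye}. \citet{Tib} and \citet{MH} give formulas for the degrees of freedom of subset selection. Recursion \eqref{eq:dp} is the classical method for integer programs with few constraints \citep{Papa}. The smoothed analysis of \citet{BV} converts a pseudo-polynomial algorithm into an efficient one. Here no such algorithm is available at the start, and the noise serves to reduce the number of constraints.

\section{Conclusion}\label{sec:concl}

Strong duality can fail for best subset selection. Under noise it is restored, on every design, by fixing about as many random measurements as the estimator has degrees of freedom. The resulting exponent is optimal up to logarithmic factors under a standard hypothesis. The shrinkage that limits over-fitting therefore also limits the cost of global optimization.

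\appendix

\section{Proofs of the Duality Results}

Let $\tau=\lambda_1+2\lambda_2b$. The convex envelope $\bar\rho$ of $\rho$ equals $\tau|t|$ on $[-b,b]$ and $\rho(t)$ elsewhere. Define $\bar P$, $\bar P^*$ and $\bar L$ by using $\bar\rho$ in place of $\rho$. The two penalties have the same conjugate, so Fenchel duality gives $\max D=\bar P^*$. The maximizer is $\bar\alpha=\bar u-y$, where $\bar u(y)$ is the fit of any minimizer of $\bar P$. The map $\bar u$ is a proximal map, so it is $1$-Lipschitz.

The function
\begin{equation}\label{eq:W}
W(y)=\frac12\|y\|^2-P^*=\max_\beta\Big\{y^\top X\beta-\frac12\|X\beta\|^2-\sum_j\rho(\beta_j)\Big\}
\end{equation}
is convex, and $\nabla W=X\hat\beta$ almost everywhere. Define $\bar W$ in the same way from $\bar P$. Then $\nabla\bar W=\bar u$ and $\Gamma=\bar W-W$. Comparison with $\beta=0$ shows that both residuals have norm at most $\|y\|$, so both gradients have norm at most $2\|y\|$. We may therefore differentiate under the expectation:
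\begin{equation}\label{eq:heat}
\frac{d}{dv}\E W(y_v)=\frac12\df(v),\qquad\frac d{dv}\E\bar W(y_v)=\frac12\E\,\mathrm{div}\,\bar u(y_v).
\end{equation}
The second formula also uses Gaussian integration by parts.

\subsection{The Duality Gap}

\begin{lemma}\label{lem:round}
For every $y$ we have $\Gamma(y)\le b^2\,\mathrm{rank}(X)/8$. Wherever $\bar u$ is differentiable, we have $\Gamma(y)\le b^2\,\mathrm{div}\,\bar u(y)/8$.
\end{lemma}

\begin{proof}
Choose a minimizer $\bar\beta$ of $\bar P$ for which $J=\{j:0<|\bar\beta_j|<b\}$ is as small as possible. The columns in $J$ are linearly independent. Otherwise some $\xi\neq0$ supported on $J$ has $X\xi=0$. Then $\bar P(\bar\beta+s\xi)$ is affine in $s$, hence constant, until a coordinate reaches $0$ or $\pm b$. This would make $J$ smaller.

Round the coordinates in $J$ independently to $0$ or $b\,\mathrm{sign}(\bar\beta_j)$, preserving their means. The expected value of $\rho$ on a rounded coordinate is $\bar\rho(\bar\beta_j)$, and the variance of the coordinate is at most $b^2/4$. So the expected value of $P$ is at most $\bar P^*+|J|b^2/8$, and $\Gamma\le|J|b^2/8$. This proves the first claim.

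For small $\xi$ supported on $J$, the point $\bar\beta+\xi$ has the same residual for the response $y+X\xi$ as $\bar\beta$ has for $y$. The subdifferential of the penalty is also the same. Hence it is optimal, and $\bar u(y+X\xi)=\bar u(y)+X\xi$. The Jacobian of $\bar u$ is positive semidefinite, and we have found $|J|$ independent eigenvectors with eigenvalue one. Its trace is thus at least $|J|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The function $F(v)=\E\Gamma(y_v)$ is bounded. Lemma~\ref{lem:round} and \eqref{eq:heat} give
\[
F'(v)\ge\frac4{b^2}F(v)-\frac12\df(v).
\]
Multiplying by $\exp(-4v/b^2)$ and integrating to infinity, we get
\[
F(v)\le\frac12\int_0^\infty\exp(-4s/b^2)\,\df(v+s)\,ds .
\]
By the definition of $K$,
\begin{equation}\label{eq:F}
F(\sigma^2+s)\le\tfrac14b^2K\exp(2s/b^2)\qquad(s\ge0).
\end{equation}
The theorem is the case $s=0$.
\end{proof}

\subsection{Nearly Optimal Fits}

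The Gaussian width of a set $A\subseteq\R^n$ is $w(A)=\E\sup_{u\in A}g^\top u$. For fixed $y$ and $t,h>0$, put
\[
A_t=\{X\beta:P(\beta)\le P^*+t\},\qquad\Delta_h(y)=\E_gW(y+hg)-W(y).
\]
Jensen's inequality gives $\Delta_h\ge0$. Define $\bar A_t$ and $\bar\Delta_h$ in the same way from $\bar P$, $\bar P^*$ and $\bar W$.

\begin{lemma}\label{lem:width}
We have $w(A_t)\le(t+\Delta_h)/h$ and $w(\bar A_t)\le(t+\bar\Delta_h)/h$. Under \eqref{eq:model}, $\E\Delta_h\le2Kh^2$ for $h\le b$, and $\E\bar\Delta_b\le4Kb^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:W},
\[
W(y+hg)-W(y)=\max_\beta\{h\,g^\top X\beta-e(\beta)\}\ge h\sup_{u\in A_t}g^\top u-t .
\]
Averaging over $g$ proves the first bound. The second is identical. Next, \eqref{eq:heat} gives
\[
\E\Delta_h=\frac12\int_0^{h^2}\df(\sigma^2+s)\,ds\le\frac{\exp(2)-1}4Kh^2\le2Kh^2 .
\]
Finally, $\E\bar\Delta_b=\E\Delta_b+F(\sigma^2+b^2)-F(\sigma^2)\le4Kb^2$ by \eqref{eq:F}.
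\end{proof}

We use the following theorem of \citet{Gordon}. If $U$ is a subset of the unit sphere and $s>0$, then with probability at least $1-\exp(-s^2/2)$,
\[
\inf_{u\in U}\|Gu\|\ge\sqrt{d-1}-w(U)-s .
\]

\begin{lemma}\label{lem:sketch}
Let $Z\ge1$, $d\ge5000Z$ and $w(A)\le8\sqrt{Zt}$. With probability at least $1-\exp(-Z/2)$, all $u,u'\in A$ satisfy
\[
\|u-u'\|\le\max\big\{\sqrt t/4,\ \|G(u-u')\|\big\}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of directions of the differences $u-u'$ that are longer than $\sqrt t/4$. We may assume that it is nonempty. Since $0\in A-A$,
\[
w(U)\le\frac4{\sqrt t}\,w(A-A)=\frac8{\sqrt t}\,w(A)\le64\sqrt Z .
\]
Apply Gordon's theorem with $s=\sqrt Z$, and note that $\sqrt{d-1}-65\sqrt Z\ge1$.
\end{proof}

\subsection{Strong Duality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Z=20(1+K)\ell/\delta$, so that $d\ge5000Z$. For $0\le i\le\ell$, let $h_i=2^{-i}b$ and $t_i=Zh_i^2$. The choice of $\ell$ and the inequality $\ell\le2^\ell$ give $t_\ell\le\eps\le t_0$.

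\emph{The good event.} By Theorem~\ref{thm:gap} and Lemma~\ref{lem:width}, the random variable
\[
3+\frac{\Gamma+\bar\Delta_b}{b^2}+\sum_{i=0}^\ell\frac{\Delta_{h_i}}{h_i^2}
\]
has mean at most $9(1+K)\ell$. By Markov's inequality it is at most $Z$ with probability at least $1-\delta/2$. Fix such a $y$. All terms are nonnegative, so Lemma~\ref{lem:width} gives
\begin{equation}\label{eq:good}
\Gamma+3b^2\le t_0,\qquad w(A_{t_i})\le2\sqrt{Zt_i},\qquad w(\bar A_{7t_0})\le8\sqrt{Zt_0}.
\end{equation}
Apply Lemma~\ref{lem:sketch} to the pairs $(A_{t_i},t_i)$ and $(\bar A_{7t_0},t_0)$. The total failure probability is at most $(\ell+2)\exp(-Z/2)\le24\ell/Z^2\le\delta/4$. Assume that no application fails. This event does not involve $\alpha^0$.

\emph{Statement 1, small excess.} Let $\beta,\beta'$ lie in an active cell, and put $t=\max\{e(\beta),e(\beta'),\eps\}$. If $t\le t_0$, choose $i$ with $t\le t_i\le4t$. Both fits lie in $A_{t_i}$, so
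\[
\|X\beta-X\beta'\|^2\le\max\{t_i/16,\ \eps/4\}\le t/4 .
\]

\emph{Statement 1, large excess.} Suppose that $t>t_0$. Let $\omega=\sqrt{t_0/t}$ and $\beta_\omega=(1-\omega)\hat\beta+\omega\beta$. We show that $X\beta_\omega\in\bar A_{7t_0}$.

The cell is active, so $L(\beta,\alpha^0)\le P^*+2b^2$. Also $L(\hat\beta,\alpha^0)\le P^*$. By \eqref{eq:alpha0} and \eqref{eq:good}, $P^*+2b^2\le D(\alpha^0)+t_0$. Since $\bar L\le L$ and $\bar L$ is convex in $\beta$,
\[
\bar L(\beta_\omega,\alpha^0)\le D(\alpha^0)+t_0\le\bar P^*+t_0 .
\]
By \eqref{eq:L},
\[
\tfrac12\|X\beta-y-\alpha^0\|^2\le P(\beta)-D(\alpha^0)\le t+t_0\le2t,\qquad\tfrac12\|X\hat\beta-y-\alpha^0\|^2\le t_0 .
\]
Hence $\|X\beta_\omega-y-\alpha^0\|\le(\sqrt2+2)\sqrt{t_0}$. Identity \eqref{eq:L} holds for $\bar L$ and $\bar P$ too, and it gives $\bar P(\beta_\omega)\le\bar P^*+7t_0$.

The same argument applies to $\beta'$. The two interpolated fits differ by $\omega X(\beta-\beta')$. Lemma~\ref{lem:sketch} therefore gives
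\[
\|X\beta-X\beta'\|\le\max\Big\{\frac{\sqrt{t_0}}{4\omega},\ \|GX(\beta-\beta')\|\Big\}\le\frac{\sqrt t}2 .
\]

\emph{Statement 2.} If $\cC$ is not active, take $\alpha=\alpha^0$. Otherwise choose $\beta'\in\cC$ with $e(\beta')\le\inf_\cC e+\eps$, and take $\alpha=X\beta'-y$. By \eqref{eq:L} and \eqref{eq:key}, every $\beta\in\cC$ satisfies
\[
L(\beta,\alpha)\ge P^*+e(\beta)-\tfrac18\big(e(\beta)+\eps\big)\ge P^*-\eps/8 .
\]
For the upper bound, a cell containing $\hat\beta$ has $D_\cC\le P^*$ everywhere.

\emph{Statement 3.} Choose $i$ with $\eps\le t_i\le4\eps$. A two-point set $\{u,u'\}$ has width $\|u-u'\|/\sqrt{2\pi}$. By \eqref{eq:good}, the squared diameter of $A_{t_i}$ is at most $32\pi Z\eps\le d^*\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Here $W$ is convex and Lipschitz. The first formula in \eqref{eq:heat} remains valid. So do the bounds on $w(A_t)$ and $\E\Delta_h$, with $K$ replaced by $\sup_{v\ge\sigma^2}\df(v)$. Repeat the preceding proof with $h_i=2^{-i}R$, omitting $\Gamma$, $\bar\Delta$ and $\bar A$. The case of small excess is unchanged. If $t>t_0=ZR^2$, then \eqref{eq:key} holds because $\|X\beta-X\beta'\|^2\le4R^2\le t_0/4$. The dual bound follows from \eqref{eq:key} as before.
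\end{proof}

\subsection{Bounds on the Degrees of Freedom}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
(a) Let $r(y)=y-X\hat\beta(y)$. Optimality in coordinate $j$ gives $|x_j^\top r|\le\lambda_1+\mu$ if $\hat\beta_j=0$. It gives $x_j^\top r=\lambda_1\mathrm{sign}(\hat\beta_j)+2\lambda_2\hat\beta_j$ otherwise. Fix $\mu'>\mu$ and let $\mathcal S$ be soft thresholding at level $\lambda_1+\mu'$. In both cases,
\begin{equation}\label{eq:clip}
2\lambda_2\hat\beta_j=\mathcal S(x_j^\top r)+\zeta_j,\qquad|\zeta_j|\le\mu'\,\mathbf 1\{\hat\beta_j\ne0\}.
\end{equation}

Let $W_\nu$ be the convolution of $W$ with a smooth probability density supported in the ball of radius $\nu$, and let $r_\nu=y-\nabla W_\nu$. The Jacobian of $r_\nu$ is $I-\nabla^2W_\nu\preceq I$. Gaussian integration by parts at $y_v$ gives
\begin{align*}
\frac1{\sqrt v}\E\big[x_j^\top g\ \mathcal S(x_j^\top r_\nu)\big]
&=\E\big[\mathbf 1\{|x_j^\top r_\nu|>\lambda_1+\mu'\}\ x_j^\top(I-\nabla^2W_\nu)x_j\big]\\
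&\le\Pr\big(|x_j^\top r_\nu|>\lambda_1+\mu'\big).
\end{align*}
As $\nu\to0$, we have $r_\nu\to r$ almost everywhere, with a uniform linear growth bound. The upper limit of the last probability is at most $\Pr(\hat\beta_j\ne0)$, because $\mu'>\mu$. Sum over $j$, use \eqref{eq:clip}, and let $\mu'\downarrow\mu$. This gives
\[
2\lambda_2\,\df(v)\le\E\|\hat\beta\|_0+\frac\mu{\sqrt v}\,\E\big[\|\hat\beta\|_0\|X^\top g\|_\infty\big].
\]
With $a=2\sqrt{\log2p}$, the last expectation is at most
\[
a\,\E\|\hat\beta\|_0+p\sum_j\E(|x_j^\top g|-a)_+\le a\,\E\|\hat\beta\|_0+\tfrac12 .
\]
Finally, $\exp(-2s/b^2)\,\E\|\hat\beta(y_{\sigma^2+s})\|_0\le k$ for all $s\ge0$. This holds by definition for $s\le b^2\log p$, and by $\|\hat\beta\|_0\le p$ for larger $s$. Bound (a) follows.

(b) Comparison with zero gives $\lambda_2\|\hat\beta\|^2\le\|y_v\|^2/2$. By the Cauchy--Schwarz inequality,
\[
\df(v)\le\|X\|_F\sqrt{\frac{\|\theta\|^2+nv}{2\lambda_2v}} .
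\]
The right side is nonincreasing in $v$.

(c) Let $m=\mathrm{rank}(X)$. The map $\bar u$ is $1$-Lipschitz with values in the column space, so $\mathrm{div}\,\bar u\le m$. Identity \eqref{eq:L} at $\bar\alpha$ and Lemma~\ref{lem:round} give $\|X\hat\beta-\bar u\|^2\le2\Gamma\le mb^2/4$. This difference lies in the column space, so $\E[g^\top(X\hat\beta-\bar u)]\le mb/2$. Thus $\df(v)\le m+mb/(2\sqrt v)$.
\end{proof}

\section{Algorithm Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
We have $L(\beta^{t+1},\alpha^t)=D_\cC(\alpha^t)\le\min_\cC P$, which gives the first claim.

Write $e_t=e(\beta^t)$. Some $t\in\{1,\dots,T\}$ satisfies $e_t\le\max\{2e_{t+1},\eps\}$. Otherwise $\eps<e_T\le2^{1-T}P(\beta^1)$, contrary to the choice of $T$. For this $t$, \eqref{eq:L} and \eqref{eq:key} give
\[
L(\beta^{t+1},\alpha^t)=P(\beta^{t+1})-\tfrac12\|X\beta^{t+1}-X\beta^t\|^2\ge P^*+e_{t+1}-\tfrac18(2e_{t+1}+\eps).
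\]
Since $e_{t+1}\ge e(\beta_\cC)$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
\emph{Correctness.} Comparison with zero gives $\|\hat\beta\|\le B$. Round $\hat\beta$ toward zero to obtain $\tilde\beta\in\mathcal T^p$. On the closed face with the support and signs of $\hat\beta$, the objective is bounded above by a quadratic that equals $P^*$ at $\hat\beta$ and is stationary there. Hence
\[
e(\tilde\beta)\le\tfrac12\|X(\tilde\beta-\hat\beta)\|^2+\lambda_2\|\tilde\beta-\hat\beta\|^2\le(1+\lambda_2)p^2\eta^2=\eps/4 .
\]
Let $\cC_*$ be the cell of $\tilde\beta$. Then $\lowP_{\cC_*}\le P^*+\eps/4$, so $\lowP\le P^*$ in every round.

\emph{Stopping.} Suppose that round $d^*$ is reached and the event of Theorem~\ref{thm:main} holds. By Theorem~\ref{thm:inner}, active cells have $\lowP_\cC\ge P^*-\eps/8$, and the other cells have $\lowP_\cC\ge P^*$. So $\lowP\ge P^*-3\eps/8$. The cell $\cC_*$ is active because $\eps\le b^2$. Theorem~\ref{thm:inner} gives $\frac34e(\beta_{\cC_*})\le\eps/4+\eps/8$, so $P(\beta)\le P^*+\eps/2$. The stopping test is met.

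\emph{Cost.} The ball $\{\|\alpha\|\le\|y\|\}$ contains $\bar\alpha$. On this ball the super-gradients of $D$ have norm at most $\|y\|(2+p/(2\lambda_2))$. The standard bound for projected super-gradient ascent shows that $\alpha^0$ costs $M^{O(1)}$ operations.

By Markov's inequality, $\sum_{i\le d^*}\sum_j(x_j^\top g_i)^2\le4d^*p/\delta$ with probability at least $1-\delta/4$. Since $d^*\ge1/\delta$, each coordinate of each partial sum of the $H_j$ then has magnitude $(Md^*)^{O(1)}$. So there are $(Md^*)^{O(d^*)}$ cells and table entries in \eqref{eq:dp}. Also $|\mathcal T|\le M^{O(1)}$ and $T=O(\log M)$. Multiplying these bounds and summing over $d\le d^*$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
We may assume that $\eps\le R^2$. On the $\ell_1$ ball we have $\|X\beta\|\le R$. For $v\ge\sigma^2$,
\[
\df(v)\le\frac R\sigma\,\E\|X^\top g\|_\infty\le\frac R\sigma\sqrt{2\log2p}.
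\]
Run Algorithm~\ref{alg:outer} with $\alpha^0=0$, $B=R$ and $\eta=\eps/(4p(\|y\|+R))$. Replace $H_j(t)_0$ by the integer $|t|/\eta$, and keep only the level sets with $H(\beta)_0\le R/\eta$. These contain exactly the feasible grid points.

Rounding toward zero preserves feasibility and does not raise the penalty. It raises the loss by at most $(\|y\|+R)p\eta=\eps/4$. Theorem~\ref{thm:general} gives \eqref{eq:key} on every retained level set. The preceding proof now applies, with $M=2np(\|y\|^2+R^2+\rho(R))/\eps$.
\end{proof}

\section{Proof of the Lower Bound}

We use a standard consequence of the sparsification lemma \citep{IPZ}, the quasi-linear PCP theorem \citep{Dinur} and the reductions of \citet{PY}. Under our hypothesis, there are constants $q,\kappa,C>0$ such that the following cannot be done with bounded error in time $2^{N/\log^CN}N^{O(1)}$. Given an integer $V_0$ and an $N$-vertex graph of degree at most $q$, decide whether its minimum vertex cover size $V$ is at most $V_0$ or at least $V_0+\kappa N$.

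The difficulty is that the noise is much larger than the effect of one feature. We absorb it with many copies of each coordinate vector, and encode the graph in the rounding error that remains.

\emph{Construction.} Let $m=\lceil10\log N\rceil$ and $\gamma=1/(2qm)$. Give each edge $m$ rows, so that there are $n_0\le N/(4\gamma)$ edge rows. For a large constant $C_1$, put
\[
a=\lceil C_1\sqrt{\log N}\rceil,\qquad b=\frac{\lceil100/\kappa\rceil a}{\lambda_2},\qquad\lambda_0=\lambda_2b^2,\qquad J=\Big\lceil\frac a{\gamma b}\Big\rceil+1 .
\]
For large $N$ we have $J\le2a/(\gamma b)$, $b=O(\log^{-3/2}N)$ and $\mu=O(\sqrt{\log N})$. Define vectors $v_j\in\R^{n_0}$ and costs $c_j$ of two types.
\begin{itemize}
\item Type I: $2J$ copies of each coordinate vector, with $c_j=0$.
\item Type II: for each vertex and each subset $U$ of the rows of its edges, the vector $\frac12\mathbf 1_U$, with $c_j=1/32$.
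\end{itemize}
There are $p\le2Jn_0+N2^{qm}=N^{O(1)}$ vectors. Add one more row, so that $n=n_0+1$. For a large power $Y$ of $N$, set
\[
s_j=2\lambda_2b-\gamma^2bc_j,\qquad x_j=(\gamma v_j,\ s_j/Y),\qquad\theta=(\gamma bJ\mathbf 1,\ Y).
\]
The columns have norm at most one. The reduction draws the noise itself, to polynomially many bits, and computes $\xi_i=y_i/(\gamma b)$ for $i\le n_0$.

\emph{Two likely events.} For $C_1$ large and any noise variance at most $2$, all noise coordinates have magnitude at most $a$ with probability at least $1-1/p$. On this first event, $\xi_i\in[1,2J-1]$ for all $i$.

The standard deviation of $\xi_i$ tends to infinity, so $\Pr(\mathrm{dist}(\xi_i,\mathbb Z)\ge3/8)\ge1/5$ for large $N$. As $(4/5)^m\le N^{-2}$, every edge has such a row with probability $1-o(1)$. This is the second event.

\emph{A simpler objective.} Let $\Lambda=\lambda_2/\gamma^2$ and
\[
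Q(z)=\frac12\Big\|\xi-\sum_jz_jv_j\Big\|^2+\sum_{j:z_j\ne0}\big(\Lambda(z_j-1)^2+c_jz_j\big).
\]
Expanding the last row gives
\[
P(bz)=\tfrac12y_n^2+\gamma^2b^2Q(z)+\tfrac12(b\,s^\top z/Y)^2-(y_n-Y)\,b\,s^\top z/Y .
\]
On the first event, $Q(0)\le N^{O(1)}$ and $Q(z)\ge\|z\|^2-N^{O(1)}$. So the minimizers of $Q$ and of $z\mapsto P(bz)$ have norm $N^{O(1)}$, uniformly in $Y\ge1$. We choose $Y$ so that the last two terms are $o(\gamma^2b^2)$ at these points.

\emph{Upper bound on $Q$.} Let $\Phi=\frac12\sum_i\mathrm{dist}(\xi_i,\frac12\mathbb Z)^2$. Take a minimum vertex cover and assign each edge to an endpoint in it. For each vertex of the cover, select one type II vector. Its set $U$ consists of the rows of the assigned edges where the point of $\frac12\mathbb Z$ nearest to $\xi_i$ is not an integer. Type I vectors supply the integer parts. With $z_j=1$ on the selected vectors,
\[
\min Q\le\Phi+V/32 .
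\]

\emph{Lower bound on $Q$.} Let $z$ have support $S$, containing $S_2$ vectors of type II. Put $r=\xi-\sum_{j\in S}v_j$, and let $\tilde r$ be $r$ clipped to $[-1,1]$. Let $\psi(r_i)=\tilde r_ir_i-\tilde r_i^2/2$. This is the Huber function, which increases with $|r_i|$ and equals $r_i^2/2$ on $[-1,1]$. For all $t$ we have $\frac12(r_i-t)^2\ge\psi(r_i)-\tilde r_it$. Applying this in each row and minimizing over each $z_j-1$ gives
\[
Q(z)\ge\sum_i\psi(r_i)+\frac{S_2}{32}-\sum_{j\in S}\frac{(c_j-v_j^\top\tilde r)^2}{4\Lambda}.
\]
In the last sum, the type I terms total at most $2Jn_0/(4\Lambda)\le\kappa N/400$. Each type II term is at most $(qm)^2/(4\Lambda)=1/(16\lambda_2)$. Hence
\begin{equation}\label{eq:Q}
Q(z)\ge\sum_i\psi(r_i)+\Big(\frac1{32}-\frac1{16\lambda_2}\Big)S_2-\frac{\kappa N}{400}.
\end{equation}

Every $\xi_i-r_i$ lies in $\frac12\mathbb Z$, so each row contributes at least its share of $\Phi$. Call an edge uncovered if neither endpoint has a selected type II vector. On its rows, $\xi_i-r_i$ is an integer. By the second event, one of these rows contributes an extra $\frac12(\frac9{64}-\frac1{64})=\frac1{16}$ or more. The number of uncovered edges plus $S_2$ is at least $V$. Combining the two bounds, for large $N$,
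\[
\Big|\frac{P^*-y_n^2/2}{\gamma^2b^2}-\Phi-\frac V{32}\Big|\le\frac{\kappa N}{200}.
\]
The reduction knows $y_n$ and $\Phi$. So an estimate of $P^*$ within $\kappa\gamma^2b^2N/200=\Theta(b^2N/\log^2N)$ decides the vertex cover problem.

\emph{The parameters.} Theorem~\ref{thm:df}(c) gives $K=O(n)=O(N\log N)$. The variances in the definition of $k$ are at most $1+b^2\log p\le2$. On the first event, type I vectors alone give $\min Q\le n_0/8$. Then \eqref{eq:Q} shows that $\hat\beta$ uses $O(n_0+N)$ vectors of type II. The complementary event contributes at most one to $\E\|\hat\beta\|_0$. Therefore
\[
k\le2Jn_0+O(n_0+N)=O(\lambda_2N\log^2N).
\]

\emph{Without noise.} Take $m=1$ and $J=2$, and set $y_i=\frac32\gamma b$ for $i\le n_0$ and $y_n=Y$. The properties supplied by the two events now hold deterministically. The type I error is $O(N/\lambda_2)=o(N)$, and $p=O(N)$. The same argument applies. This proves Theorem~\ref{thm:lower}.\qed

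\end{document}
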